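# HOW HARD CAN A SOFT RANK BE? A SHARP LANDSCAPE THRESHOLD FOR RANK AXIS RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rank axis can be fitted by gradient descent on a Spearman loss whose ranks are softened by projection onto the permutahedron, with regularization $l$. Existing theory shows that global minimizers are consistent and that descent approaches stationarity, but it does not locate the stationary points. We ask how small $l$ can be before stationarity stops identifying the axis. The critical order is $\log n/n^2$, far below the spacing $1/n$ of the scores. In dimension $d$, for $l$ between orders $d\log n/n^2$ and $1/n$, every stationary point is within $O(\sqrt{d\log n/(n^2l)})$ of the true axis or its negative, and gradient descent reaches this accuracy at a linear rate. For fixed $d$ and $l\sim\beta\log n/n^2$, we determine the exact exponent of the number of spurious local minimizers near every other direction. For noise-free Gaussian embeddings, these minimizers fill the sphere when $\beta<4\sqrt\pi(d-1)$ and disappear when $\beta>4\sqrt\pi(d-1)$. Finally, rounding the iterates allows recovery below this threshold, as soon as $n^2l/d\to\infty$.

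## 1 INTRODUCTION

Sorting images by one linear projection of their embeddings can reproduce the order of an attribute such as age (Sonthalia et al., 2025). Anonymous (2026) estimates such a *rank axis* by minimizing the squared distance between the attribute ranks and the soft ranks of Blondel et al. (2020). That work proves two separate facts about this loss. Its global minimizers are consistent for a regularization $l$ of order $1/n$. Its gradient iteration approaches stationarity, provided that the iterates do not accumulate on the boundaries between smooth pieces. Neither fact says that the computed direction is close to the true one.

Closing this gap requires an understanding of $l$. A smaller $l$ brings the loss closer to the Spearman criterion. However, an observation enters the gradient only when the soft rank pools it with another observation of nearly equal score. Only about $n^2l$ observations are pooled, and they are replaced by others when the direction moves by about $l$. The sphere therefore carries about $l^{-(d-1)}$ different subsamples, and one unrepresentative subsample can create a local minimizer. *How hard can the soft rank be before its stationary points stop recovering the axis?*

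We make three contributions. (i) We bound the error of all stationary points, including nonsmooth ones, and prove linear convergence to that accuracy from any start outside a small cap. The constants do not depend on the dimension, and the embeddings need no symmetry (Section 3.2). (ii) We count spurious local minimizers at the critical scale. This gives exact thresholds and shows that the error bound is sharp at that scale (Sections 3.3 and 4). (iii) We show that coarse rounding of the iterates avoids these minimizers (Section 3.4).

## 2 RELATED WORKS

**Differentiable Ranking** The closest work is Anonymous (2026), whose model, loss and algorithm we study. It lists the choice of $l$ and guarantees beyond stationarity as open, and gives no statistical rate. We use the reduction of soft ranking to isotonic regression due to Blondel et al. (2020). For a different ranking loss, Psomas et al. (2026) observe that training stalls at low temperature, when few comparisons carry a gradient.

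**Rank Estimators of an Index** Maximizing a rank correlation is classical (Han, 1987; Sherman, 1993; Cavanagh & Sherman, 1998). Ma & Cai (2025) obtain error $\tilde O(\sqrt{d/n})$ for the global maximizer of Han's discontinuous criterion. We obtain this order for a logarithmic number of gradient steps on the soft Spearman loss. Other iterative methods estimate the link function. They include the $n^{-1/3}$ guarantee of Dai et al. (2022) and the kernel and sieve methods of Khan et al. (2023), which use smoothness assumptions.

Han et al. (2017) smooth Han's criterion and balance bias against variance. Hong et al. (2015) give weak sufficient conditions on a finite-difference step for uniform consistency of numerical gradients. As we recall it, the observation that pairwise objectives tolerate very small steps is also theirs. We know of no earlier exact smoothing threshold for the local optima of a rank criterion.

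**Empirical Landscapes** For smooth losses, the empirical landscape inherits the structure of the population landscape (Mei et al., 2018). Wang et al. (2026) show that this can fail without smoothness, by counting spurious minimizers in a shrinking tube around population saddles. The minimizers found here occur throughout regions where the mean gradient is nonzero. Their mechanism resembles the law of Erdős & Rényi (1970) for averages over windows of logarithmic length.

Our positive results borrow three ideas: the monotonicity argument of the Isotron (Kalai & Sastry, 2009), differencing of neighboring observations (Yatchew, 1997), and control of adaptivity through description length (Dwork et al., 2015).

## 3 MAIN RESULTS

We observe i.i.d. pairs $(f_i,a_i)\in\mathbb R^d\times\mathbb R$, $d\ge2$, with

$$a_i=\langle v^*,f_i\rangle+\varepsilon_i,\qquad v^*\in\mathbb S^{d-1},$$

where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $f_i$. Let $F$ be the matrix with rows $f_i^\top$, and let $t$ be the rank vector of $(a_1,\dots,a_n)$.

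### 3.1 Stationary Points of the Spearman Loss

The soft rank $r(s)$ is the Euclidean projection of $s/l$ onto the convex hull of the permutations of $(1,\dots,n)$. Define

$$L(v):=n^{-3}\|r(Fv)-t\|^2,\qquad \lambda:=n^2l .$$

For sorted scores $s_{(1)}<\dots<s_{(n)}$, the soft rank of $s_{(k)}$ is $s_{(k)}/l-m_k$, where $m$ is the nondecreasing least-squares fit to $(s_{(k)}/l-k)_k$ (Blondel et al., 2020). We call the level sets of $m$ *blocks*.

Outside finitely many hyperplanes, $\mathbb R^d$ splits into open cells on which the order and the blocks of $s=Fv$ are constant. For a given cell, let $Q$ be the orthogonal projector that subtracts block means. On this cell, $r$ is $Qs/l$ plus a fixed vector that is constant on blocks. The Riemannian gradient is therefore

$$g_Q(v)=\frac{2}{\lambda n}(I-vv^\top)F^\top Q\,(r-t).\tag{1}$$

Call $Q$ *active* at $v$ if $v$ lies in the closure of its cell. Let $\partial L(v)$ be the convex hull of the vectors $g_Q(v)$ with $Q$ active, and call $v$ *stationary* if $0\in\partial L(v)$. Every local minimizer on the sphere is stationary, since otherwise some tangent direction decreases all active pieces. The algorithm of Anonymous (2026) has the form

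$$v_{k+1}=\frac{v_k-\eta_kg_k}{\|v_k-\eta_kg_k\|},\qquad g_k\in\partial L(v_k).\tag{2}$$

### 3.2 Convergence Analysis

We use three assumptions.

(B1) For all orthonormal $v,w$, the vector $(\langle v,f\rangle,\langle w,f\rangle)$ has a density bounded by $A\exp(-\|x\|^2/A)$ at each $x\in\mathbb R^2$.

(B2) The density $p_v$ of $\langle v,f\rangle$ is at most $K$ for every unit $v$, and $Knl\le1-\kappa$ for some $\kappa>0$.

(B3) Either $\sigma>0$ or $f\sim N(0,I_d)$.

Assumption (B1) holds, for example, for any sub-Gaussian vector plus independent isotropic Gaussian jitter. Assumption (B2) covers the regularization of Anonymous (2026) whenever the density bound used there has some slack. In this subsection, $c$ and $C$ denote positive constants depending only on $A,K,\kappa,\sigma$.

**Theorem 1 (Recovery by stationary points).** *Assume (B1)–(B3) and $\lambda\ge Cd\log n$, and set $\rho:=\sqrt{d\log n/\lambda}$. With probability at least $1-Cn^{-d}$, the following hold.*

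*(a) Every stationary point is within $C\rho$ of $v^*$ or $-v^*$.*

*(b) Every run of (2) with $0<\eta_k\le c$ and $\|v_0+v^*\|\ge C\rho$ satisfies*

$$\|v_k-v^*\|\le C\rho\qquad\text{whenever}\qquad\sum_{j<k}\eta_j\ge C\log(1/\rho).$$

A uniformly random start violates the condition in (b) with probability at most $(C\rho)^{d-1}$. For $l$ of order $1/n$, a constant learning rate gives error $O(\sqrt{d\log n/n})$ in $O(\log n)$ steps, each costing $O(nd+n\log n)$. No condition on accumulation points is needed. The proof is in Section A.1.

### 3.3 Landscape Threshold

We now fix $d$ and use a stronger form of (B1).

(B1′) The embedding has a density $p$ with $p(x)\le A\exp(-\|x\|^2/A)$.

**Notation** Let $G$ be the distribution function of $a$. For independent observations $(f,a)$ and $(f',a')$, put $\tau:=G(a)-G(a')$. The pairs that are tied in direction $v$ are described by the measure $\nu_v$ on $v^\perp\times[-1,1]$ given by

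$$\int\psi\,d\nu_v:=\int_{v^\perp}\int_{\mathbb R^d}p(x+z)\,p(x)\,\mathbb E[\psi(z,\tau)\mid f=x+z,\ f'=x]\,dx\,dz .$$

It has mass $\int p_v^2$ and is invariant under $(z,\tau)\mapsto(-z,-\tau)$. Define

$$I(v):=\sup_{b\in v^\perp}\int\bigl(1-e^{-\tau\langle b,z\rangle}\bigr)\,d\nu_v .$$

This is the large-deviation cost of making the gradient contributions of the tied pairs cancel.

Minimizers need not be isolated, so we count them at resolution $l$. Let $N^{\rm st}(U)$ be the largest size of an $l$-separated set of stationary points in $U$. Define $N^{\min}(U)\le N^{\rm st}(U)$ in the same way for local minimizers.

**Theorem 2 (Number of spurious minimizers).** *Assume (B1′), $\sigma\ge0$ and $\lambda/\log n\to\beta\in(0,\infty)$. Fix $v\ne\pm v^*$ and set*

$$\Xi(v):=2(d-1)-\beta I(v).$$

*For every $\zeta>0$ and every sufficiently small neighborhood $U$ of $v$, the following hold with probability tending to one.*

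*(a) If $\Xi(v)<0$, then $U$ contains no stationary point.*

*(b) If $\Xi(v)>0$, then*

$$n^{\Xi(v)-\zeta}\le N^{\min}(U)\le N^{\rm st}(U)\le n^{\Xi(v)+\zeta}.$$

*When $\sigma>0$, each minimizer in the lower bound can be chosen inside a cap of radius less than $l$ on whose boundary the loss is strictly larger. When $\sigma=0$, it can be chosen inside a cap on which the loss is constant.*

The next result evaluates or bounds the rate function.

**Proposition 1 (Rate function).** *Let $v\ne\pm v^*$. If $\sigma=0$, then $I(v)=\int p_v^2$. If $\sigma>0$, then*

$$I(v)\le\frac1{4\sigma^2}\int\langle v^*,z\rangle^2\,d\nu_v .$$

**Corollary 1 (Exact condition for recovery).** *Assume (B1′), (B2) and $\sigma>0$, with $d$ fixed. The largest distance from a stationary point to $\{v^*,-v^*\}$ tends to zero in probability if and only if $n^2l/\log n\to\infty$. The same holds for local minimizers.*

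Section A.2 contains the proofs.

### 3.4 Descent below the Threshold

The minimizers of Theorem 2 sit at exceptional directions. A coarse grid chosen before seeing the data misses them.

**Theorem 3 (Recovery with rounded iterates).** *Fix a sufficiently small constant learning rate $\eta$, and let $C$ depend on $A,K,\kappa,\sigma,\eta$. Assume (B1)–(B3), $n\ge d\log^2n$ and $\lambda\ge Cd$. Set $\rho':=\sqrt{d\log(\lambda/d)/\lambda}$. In (2), round the coordinates of each iterate, including the first, to multiples of $\eta\rho'/\sqrt d$ and renormalize. With probability at least $1-C(d/\lambda)^d-n^{-d}$, every run with $\|v_0+v^*\|\ge C\rho'$ satisfies*

$$\|v_k-v^*\|\le C\rho'\qquad\text{for all }k\ge C\log(1/\rho').$$

For fixed $d$, rounded descent is thus consistent as soon as $\lambda\to\infty$. This condition cannot be dropped. If $\lambda$ stays bounded, all score gaps at a given start exceed $l$ with probability at least $\prod_{k<n}(1-2Klk)$, which is bounded away from zero. On that event the gradient vanishes. The proof of Theorem 3 is in Section A.1.

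## 4 GAUSSIAN CASE STUDY

Let $f\sim N(0,I_d)$, as in the synthetic experiments of Anonymous (2026), and let $\theta$ be the angle between $v$ and $v^*$. The measure $\nu_v$ has mass $1/(2\sqrt\pi)$, and its normalized $z$-marginal is $N(0,2I)$ on $v^\perp$.

**Example 1 (An all-or-nothing transition).** *If $\sigma=0$, then $I(v)=1/(2\sqrt\pi)$ for all $v\ne\pm v^*$. The critical regularization is*

$$l_c=4\sqrt\pi\,(d-1)\,\frac{\log n}{n^2}.$$

*Suppose that $l/l_c\to\alpha\in(0,\infty)$. If $\alpha<1$, every fixed cap contains local minimizers with probability tending to one. If $\alpha>1$, compactness and Theorem 2(a) show that all stationary points converge to $\{v^*,-v^*\}$.*

**Example 2 (Sharpness of Theorem 1).** *If $\sigma>0$, then $I(v)\le\sin^2\theta/(4\sqrt\pi\sigma^2)$. Local minimizers therefore accumulate at every direction with*

$$\sin^2\theta<8\sqrt\pi\,\sigma^2(d-1)/\beta .$$

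*Since $\rho^2\to d/\beta$, the radius in Theorem 1(a) is attained in this regime, up to a factor depending only on $\sigma$.*

## 5 CONCLUSION

The quantity $n^2l$ acts as the sample size of the soft Spearman gradient. Within the range (B2), stationarity implies recovery up to sign once this quantity is large compared with $d\log n$. At the logarithmic scale, one rate function determines where spurious minimizers occur and how many there are.

Our analysis has limits. Theorem 2 is asymptotic in fixed dimension, and we report no experiments on its accuracy at moderate $n$. We prove sharpness of the radius only when $n^2l$ is of order $\log n$. The endpoint $\kappa=0$ in (B2) is not covered. Finally, we do not determine whether unrounded descent from a typical start is captured by the minimizers that we count.

## A APPENDIX

### A.1 Convergence Proofs

**Preliminary Technical Lemmas** In a level set of an isotonic fit, the first data value is at least the last. Also, a descent in the data forces equal fitted values. Hence blocks have two properties.

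(P1) The scores in a block of size $k$ have range at most $l(k-1)$.

(P2) Two indices with $|s_i-s_j|<l$ belong to the same block.

By continuity, these properties and the identity $Qr=Qs/l$ hold for every active $Q$.

A block ends at position $k$ exactly when every average of $(s_{(j)}/l-j)_j$ over an interval ending at $k$ is below every average over an interval starting at $k+1$. Thus $\binom n2$ hyperplanes determine the order, and for each order at most $n^3$ more determine the blocks. There are consequently at most $n^{Cd}$ cells.

**Lemma 1 (Block sizes).** *Under (B2), with probability at least $1-n^{-d}$, every active block at every unit $v$ has size at most $Cd\log n$.*

*Proof.* Slabs in $\mathbb R^d$ pick out at most $n^{Cd}$ subsets of any $2n$ points. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) therefore gives, with the stated probability,

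$$k-nP(f\in S)\le C\sqrt{kd\log n}$$

for every slab $S$, where $k$ is the number of sample points in $S$. By (P1) and (B2), the slab spanned by a block has $nP(f\in S)\le(1-\kappa)k$. Hence $k\le Cd\log n/\kappa^2$. □

**Lemma 2 (Near ties in one direction).** *Assume (B1)–(B2). Fix orthonormal $v,w$, and put $s=Fv$ and $x=Fw$. With probability at least $1-Ce^{-c\lambda}$, the following hold.*

*(a) There are at least $c\lambda$ disjoint pairs $\{i,j\}$ with $|s_i-s_j|\le l/2$, $|x_i-x_j|\ge c$ and $|s_i|,|s_j|,|x_i|,|x_j|\le C$.*

*(b) Call a set $B$ of at least two indices a cluster if its scores have range at most $2l|B|$. Over any union of disjoint clusters, $\sum_i x_i^2\le C\lambda$.*

*Proof.* (a) Choose a square $[-C,C]^2$ of probability at least $1/2$. Cut it in the $s$-coordinate into $N\le C/l$ strips of width at most $l/2$. Each has mass at most $Kl/2$, so at least $1/(2Kl)$ strips have mass at least $1/(4N)\ge cl$. Cut each of these in the $x$-coordinate into three parts of equal mass. The density is at most $A$, so the middle part has height at least $c$.

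In a Poisson sample of mean size $n/2$, the strips are independent. Each has a point in both outer parts with probability at least $(1-e^{-cnl})^2\ge c(nl)^2$. By Chernoff's bound, at least $c\lambda$ strips do so, except with probability $e^{-c\lambda}$. The Poisson sample can be taken inside the actual sample except with probability $e^{-cn}$, and $n\ge K\lambda$.

(b) By (B1), $\mathbb E[e^{x_1^2/2A};\,s_1\in J]\le C\min(|J|,1)$ for every interval $J$. For $|B|=k$, this gives

$$\omega_k:=\mathbb E\bigl[e^{\sum_Bx_i^2/2A};\ B\text{ is a cluster}\bigr]\le C(Clk)^{k-1},\qquad\binom nk\omega_k\le n(C_0nl)^{k-1}.$$

Let $X$ be the largest sum in (b). If $C_0nl\le1/2$, summing over families of disjoint sets gives

$$\mathbb Ee^{X/2A}\le\prod_{|B|\ge2}(1+\omega_{|B|})\le e^{2C_0\lambda}.$$

Otherwise $n\le2C_0\lambda$, and $\mathbb Ee^{X/2A}\le C^n\le e^{C\lambda}$. Markov's inequality completes the proof. □

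**Lemma 3 (Gradient bounds).** *Under the assumptions of Theorem 1, the following holds with probability at least $1-Cn^{-d}$. For every unit $v$, write $v^*=v\cos\theta+u\sin\theta$ with $\theta\in[0,\pi]$ and a unit vector $u\perp v$. Then every $g\in\partial L(v)$ satisfies*

$$-\langle g,u\rangle\ge c\sin\theta-C\rho,\qquad\|g\|\le C(\sin\theta+\rho).\tag{3}$$

*Proof.* Put $D=d\log n$. By convexity, it suffices to treat $g=g_Q$.

(Step 1: Uniformity) By (B1), $\max_i\|f_i\|\le n$ except with probability $Cnd\,e^{-cn}\le Cn^{-d}$. Apply Lemma 2 on an $n^{-4}$-net of orthonormal pairs, which has at most $e^{CD}$ elements. Passing to the net changes each $s_i$ and $x_i$ by at most $n^{-3}\le l/8$.

By (P1), every nonsingleton block is a cluster at the net point. Hence

$$\|QFw\|\le C\sqrt\lambda\quad\text{for all unit }w\perp v.\tag{4}$$

Put $s=Fv$ and $x=Fu$. By (P2), there are $c\lambda$ disjoint *good pairs*, each inside one block, with $|x_i-x_j|\ge c$ and bounded $s$- and $x$-coordinates. Lemma 1 also gives

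$$\|Qr\|/n+\|Qs\|\le Cd\log n/\sqrt n\le C\sqrt D .\tag{5}$$

(Step 2: Label noise) Let $h(y)=\mathbb EG(y+\varepsilon)$. This is the distribution function of $\langle v^*,f\rangle+\varepsilon'-\varepsilon$, with $\varepsilon'$ an independent copy of $\varepsilon$. Thus $0\le h'\le K$. By (B1) and (B3), $h'\ge c$ on any fixed bounded interval.

Write $t/n=h(Fv^*)+\xi+\xi'$, where $\xi_i=G(a_i)-h(\langle v^*,f_i\rangle)$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\|\xi'\|\le\sqrt D$ except with probability $2e^{-2D}$.

Given $F$, the $\xi_i$ are independent, centered and bounded. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of the column space of $QF$, and take a union bound over the cells. Except with probability $e^{-D}$, the projection of $\xi$ onto each such space has norm at most $C\sqrt D$. With (4), this yields

$$|\langle QFw,\xi+\xi'\rangle|\le C\sqrt{\lambda D}.$$

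(Step 3: Averaging scores within blocks) Define

$$\tilde s:=Fv^*-\cos\theta\,Qs=\cos\theta\,(I-Q)s+\sin\theta\,x .$$

By (5), $\|h(Fv^*)-h(\tilde s)\|\le C\sqrt D$. Combining (1), (4), (5) and Step 2 gives, for all unit $w\perp v$,

$$\Bigl|-\tfrac\lambda2\langle g_Q,w\rangle-\langle QFw,h(\tilde s)\rangle\Bigr|\le C\sqrt{\lambda D}.\tag{6}$$

(Step 4: Monotonicity) For a block $B$ with means $\bar s_B$ and $\bar x_B$, let $h_B(y)=h(\bar s_B\cos\theta+y\sin\theta)$. Then $h(\tilde s_i)=h_B(x_i)$ for $i\in B$. It follows that $\|Qh(\tilde s)\|\le K\sin\theta\,\|Qx\|$, and (4) and (6) give the second bound in (3).

For the first bound, write

$$\langle Qx,h(\tilde s)\rangle=\sum_B\sum_{i\in B}(x_i-\bar x_B)\bigl(h_B(x_i)-h_B(\bar x_B)\bigr).$$

Every term is nonnegative. If $B$ contains a good pair, then $|\bar s_B|\le C+Cld\log n\le C$. Let the pair have $x_i>x_j$ and midpoint $y$. If $\bar x_B\le y$, the term of $i$ is at least

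$$(x_i-y)\bigl(h_B(x_i)-h_B(y)\bigr)\ge c\sin\theta .$$

Otherwise the same bound holds for the term of $j$. The sum is therefore at least $c\lambda\sin\theta$. Apply (6) with $w=u$. □

**Proof of Theorem 1**

*Proof.* Taking $g=0$ in (3) proves (a).

For (b), choose $C_1$ so that $\sin\theta\ge C_1\rho$ implies $-\langle g,u\rangle\ge c\sin\theta$ and $\|g\|\le C\sin\theta$. Put $\alpha_k=\cos\theta_k$. In this region, for sufficiently small $\eta_k$,

$$\alpha_{k+1}=\frac{\alpha_k-\eta_k\sin\theta_k\langle g_k,u_k\rangle}{\sqrt{1+\eta_k^2\|g_k\|^2}}\ge\alpha_k+c\eta_k(1-\alpha_k^2).$$

The angle thus decreases, and $\log\frac{1+\alpha_k}{1-\alpha_k}$ increases by at least $c\eta_k$. This logarithm has absolute value at most $C\log(1/\rho)$ throughout the region.

The complement of the region consists of two caps, around $v^*$ and $-v^*$. The run starts outside the second, so it enters the first within the stated time. A step taken inside that cap has length at most $C\rho$, and any later step taken outside it decreases the angle. The run therefore stays within $C\rho$ of $v^*$. □

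**Proof of Theorem 3**

*Proof.* Put $D=d\log(\lambda/d)$. By a volume bound, all iterates lie in a deterministic set $V$ with $|V|\le(C/\eta\rho')^d\le e^{CD}$. Almost surely, each $v\in V$ has only one active $Q$.

Repeat the proof of Lemma 3 for $v\in V$, with this $D$. In Step 1, apply Lemma 2 to $(v,u)$ and to $(v,w)$ for $w$ in a $1/2$-net of the unit sphere of $v^\perp$. There are at most $e^{CD}$ such pairs, and $\lambda\ge CD$. Bound (5) remains valid because $n\ge d\log^2n$. In Step 2, the union bound is over at most $|V|$ projectors. We obtain (3) on $V$, with $\rho'$ in place of $\rho$ and with the stated probability.

Rounding moves an iterate by at most $\eta\rho'$. The map $w\mapsto w/\langle w,v_k\rangle$ is Lipschitz near $v_k$. A rounded step is therefore an exact step (2) along a tangent vector within $C\rho'$ of $g_k$. This vector also satisfies (3), so the proof of Theorem 1(b) applies. □

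### A.2 Landscape Proofs

**Notation** Constants may now depend on $d$, the model, $v$, $\beta$ and auxiliary parameters that are fixed as $n\to\infty$. The *mark* of an ordered pair at direction $w$ is

$$Y_{ij}(w)=(y,z,\tau):=\bigl(\langle w,f_i-f_j\rangle/l,\ f_i-f_j,\ G(a_i)-G(a_j)\bigr).$$

Given either observation, $P(|y|\le q)\le2Kql$. These bounds multiply along the edges of any forest, by integrating out leaves. Put $\Lambda:=dy\otimes\nu_v$.

Let $\mathcal E$ be the event that all blocks have size at most $C\log n$ and

$$\max_i\|f_i\|\le C\sqrt{\log n},\qquad\max_i|t_i/n-G(a_i)|\le\sqrt{\log n/n}.$$

By Lemma 1, (B1′) and the DKW inequality, $P(\mathcal E)\to1$.

**Lemma 4 (Limit of the marks).** *Let $\psi$ be continuous $\Lambda$-almost everywhere, with $|\psi|\le Ce^{C\|z\|}\mathbf 1\{|y|\le C(1+\|z\|)\}$. As $w\to v$ and $l\to0$,*

$$l^{-1}\mathbb E\psi(Y_{12}(w))\to\int\psi\,d\Lambda .$$

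*Proof.* Take rotations $O\to I$ with $Ov=w$, and substitute $f_1-f_2=O(lyv+z)$ with $z\in v^\perp$. The Jacobian is $l$. For almost every $(y,z)$, the integral over $f_2$ and the noises converges, because $G$ is continuous, $p$ is bounded, and translation is continuous in $L^1$. The density of $f_1-f_2$ has a Gaussian envelope, so dominated convergence applies. □

**Lemma 5 (Absence of near ties).** *Let $\mathcal A$ be a symmetric property of two observations whose probability, given either one, is at most $n^{-2+o(1)}$. Among $n-O(\log^2n)$ observations,*

$$P(\text{no pair has }\mathcal A)=\exp\Bigl(-\tbinom n2P(\mathcal A)+o(1)\Bigr).$$

*This remains true if each observation must also avoid a set of probability at most $n^{-2+o(1)}$.*

*Proof.* Let $\mathcal A_e$ be the forbidden events, and write $e\sim e'$ when two of them share an observation. Suen's inequality (Janson, 1998, Theorem 2) bounds the probability that none occurs by $\exp(-\mu+\Delta e^{2\delta})$, where

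$$\mu=\sum_eP(\mathcal A_e),\qquad\Delta=\sum_{\{e,e'\}:\,e\sim e'}P(\mathcal A_e\cap\mathcal A_{e'}),\qquad\delta=\max_e\sum_{e'\sim e}P(\mathcal A_{e'}).$$

Here $\Delta,\delta\le n^{-1+o(1)}$ and $\mu=\binom n2P(\mathcal A)+o(1)$.

The local lemma (Alon & Spencer, 2016, Lemma 5.1.1) gives the lower bound $\prod_e(1-x_e)$ whenever $P(\mathcal A_e)\le x_e\prod_{e'\sim e}(1-x_{e'})$. Take $x_e=(1+n^{-1/2})P(\mathcal A_e)$. □

**Proof of Proposition 1**

*Proof.* Let $\sigma=0$. For $\nu_v$-almost every pair, $\langle v^*,z\rangle\ne0$ and $G$ increases strictly on both sides of $\langle v^*,f'\rangle$. Thus $\tau\langle v^*,z\rangle>0$. Taking $b$ to be an increasingly large multiple of the projection of $v^*$ onto $v^\perp$ shows that $I(v)$ is the total mass of $\nu_v$.

Let $\sigma>0$, and let $q(a,a')$ be the Gaussian density of the labels given $f,f'$. Swapping the labels changes the sign of $\tau$. The arithmetic–geometric mean inequality gives

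$$\mathbb E[e^{-\tau\langle b,z\rangle}\mid f,f']\ge\iint\sqrt{q(a,a')\,q(a',a)}\,da\,da'=e^{-\langle v^*,z\rangle^2/4\sigma^2}.$$

Use $1-e^{-x}\le x$ and integrate. □

**Proof of Theorem 2: Upper Bound**

*Proof.* We show that $N^{\rm st}(U)\le n^{\Xi(v)+C\zeta}$ with probability tending to one, for either sign of $\Xi(v)$ and with $C$ depending only on $\beta$. Since $\zeta$ is arbitrary, this proves (a) and the upper bound in (b).

(Step 1: A test function) For $b\in v^\perp$ and $0<\delta<1$, define

$$\psi(y,z,\tau):=\tau\langle b,z\rangle\,\mathbf 1\{|y|\le1-\delta\}-|\tau\langle b,z\rangle|\,\mathbf 1\{1-\delta<|y|\le1+\delta\}.$$

Its value does not depend on the order of the pair. Choose $b$, and then $\delta$, so that $\frac12\int(1-e^{-\psi})\,d\Lambda>I(v)-\zeta$. By Lemma 4, for small $U$, large $n$ and all $w\in U$,

$$\tbinom n2\,\mathbb E\bigl[1-e^{-\psi(Y_{12}(w))}\bigr]\ge\lambda(I(v)-2\zeta).\tag{7}$$

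Let $V\subset U$ be an $(l/\log n)$-net of $U$ with $|V|\le n^{2(d-1)+o(1)}$.

(Step 2: Almost all near ties are isolated) For $w\in V$, let $\Gamma_w$ be the graph of pairs with $|y|\le\log^2n$. Call an index *crowded* if its component has at least three vertices.

If there are at least $6d$ crowded indices, then $\Gamma_w$ contains a forest with $q\in[6d,6d+2]$ vertices and at least $2q/3$ edges. This has probability at most $n^{q-4q/3+o(1)}\le n^{-2d+o(1)}$. Similarly, the probability of $k$ disjoint pairs with $|y|\le2$ is at most $(C\lambda)^k/k!$. Hence, with probability tending to one, every $w\in V$ has fewer than $6d$ crowded indices and fewer than $\log^2n$ such disjoint pairs. In Step 3 we assume this event and $\mathcal E$.

(Step 3: Consequence of stationarity) Let $w'\in U$ be stationary, and let $w$ be its nearest net point. Some $Q$ active at $w'$ has $-\langle g_Q,b\rangle\le0$. Passing from $w'$ to $w$ changes each $y$ by $o(1)$. By (P1), each block lies in one component of $\Gamma_w$.

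By (1), blocks of crowded indices contribute $O(\sqrt{\log n})=o(\lambda)$ to $-\lambda\langle g_Q,b\rangle$. Every other nonsingleton block is an isolated edge $\{i,j\}$, and it contributes

$$\bigl\langle(I-w'w'^\top)b,z\bigr\rangle\,\frac{(t_i-t_j)-(r_i-r_j)}n=\tau\langle b,z\rangle+O(n^{-1/3}).$$

By (P1) and (P2), an isolated edge is a block if $|y|\le1-\delta$ and is not one if $|y|>1+\delta$.

Let $M$ be a maximal matching among the pairs with $|y|\le1+\delta$. It contains all isolated edges of this kind and $O(1)$ other edges. Consequently,

$$|M|\le\log^2n,\qquad\sum_M\psi\le\zeta\lambda,\qquad\text{no two unmatched indices have }|y|\le1+\delta.\tag{8}$$

(Step 4: First moment) Fix $w$ and sum over all possible matchings. Markov's inequality, independence of disjoint pairs and Lemma 5 bound the probability that some $M$ satisfies (8) by

$$e^{\zeta\lambda}\sum_{k\ge0}\frac1{k!}\Bigl(\tbinom n2\mathbb E[e^{-\psi};|y|\le1+\delta]\Bigr)^k\exp\Bigl(-\tbinom n2P(|y|\le1+\delta)+o(1)\Bigr).$$

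By (7), this is at most $\exp(-\lambda(I(v)-3\zeta)+o(1))$. The expected number of such $w\in V$ is therefore at most $n^{\Xi(v)+3\beta\zeta+o(1)}$. Points that are $l$-separated have distinct nearest net points, so Markov's inequality proves the claim. □

**Proof of Theorem 2: Lower Bound**

*Proof.* Fix $0<\zeta<1$. We prescribe a configuration of near ties that creates a minimizer, and show that it occurs at many directions.

(Step 1: The configuration) Suppose first that $\sigma>0$. The $z$-marginal of $\nu_v$ has a continuous density that is positive at zero, and $\tau$ takes both signs given $z$. Hence $b\mapsto\int e^{-\tau\langle b,z\rangle}d\nu_v$ is coercive on $v^\perp$. At its minimizer, the function $\phi_*=e^{-\tau\langle b,z\rangle}$ satisfies

$$\int_{\tau>0}\tau z\,\phi_*\,d\nu_v=0,\qquad\int(\phi_*\log\phi_*-\phi_*+1)\,d\nu_v=I(v).\tag{9}$$

The first identity uses the symmetry of $\nu_v$. For large $R$, put $\delta=R^{-2}$ and define

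$$S:=\bigl\{\tau>0,\ \|z\|\le R,\ y\in[-1+\delta R,\,1-\delta R]\cup[1,\,1+\delta^2]\bigr\},$$

$$W:=\{|y|\le1+\delta(1+\|z\|)\},\qquad\phi:=\phi_*\mathbf 1_S .$$

Pairs in the first $y$-interval will nearly cancel the gradient, and pairs in the second will create a barrier.

Let $\chi$ denote clipping to $[-1,1]$. For $x\in v^\perp$ with $\|x\|=\delta$, set

$$\Psi(x):=\int\tau\bigl[\chi(y)-\chi(y+\langle z,x\rangle)\bigr]\phi\,d\Lambda .$$

On the first interval, the bracket equals $-\langle z,x\rangle$. By (9) and the Gaussian tail of $\nu_v$, this part contributes at least $-Ce^{-R^2/C}$. On the second interval, the bracket is at least $(-\langle z,x\rangle-\delta^2)_+$. Since $z$ has positive density near zero, this part contributes at least $c\delta^3=cR^{-6}$. These constants do not depend on $R$, so $\min_x\Psi(x)>0$ for large $R$.

By dominated convergence and (9), we can also take $R$ so large that

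$$H:=\int_{W\cap\{\tau>0\}}(\phi\log\phi-\phi+1)\,d\Lambda\le I(v)+\zeta .$$

Partition $S$, up to a null set, into finitely many $\Lambda$-continuity sets $S_j$ of positive measure and small diameter. Put

$$\alpha_j=\int_{S_j}\phi\,d\Lambda,\qquad k_j=\lfloor\alpha_j\lambda\rfloor,\qquad k=\sum_jk_j .$$

For any $\sigma\ge0$, we may instead use the *empty configuration* $\phi=0$, $k=0$. It has $H\le\int p_v^2+\zeta$ for large $R$. We use it when $\sigma=0$, where $H\le I(v)+\zeta$ by Proposition 1.

(Step 2: The configuration creates a minimizer) Let $V$ be an $n^{-2+\zeta}$-separated subset of the cap of radius $1/\log n$ around $v$, with $|V|=n^{(2-\zeta)(d-1)-o(1)}$. Lemma 4 applies uniformly on $V$. Put $W_n=W\cap\{\|z\|\le\log n\}$.

For $w\in V$, let $E_w$ be the event that there is a family $M$ of $k$ disjoint ordered pairs such that:

1. exactly $k_j$ of these pairs have their mark in $S_j$, for each $j$;
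2. no pair of unmatched indices has its mark in $W_n$;
3. each matched index has $|y|>\log^2n$ with every other index except its partner.

On $E_w\cap\mathcal E$, consider unit vectors $w+lx$ with $\|x\|\le\delta$. Each $y$ changes by $\langle z,x\rangle$. Unmatched scores keep their order and remain more than $l$ apart. Each matched pair remains more than $3l$ from all other scores.

By the isotonic formula, the unmatched soft ranks are constant. Each matched pair has constant $r_i+r_j$ and satisfies $r_i-r_j=\chi(y+\langle z,x\rangle)$. Its contribution to $n^3L$ is thus a constant plus $\frac12(r_i-r_j-t_i+t_j)^2$. Therefore

$$n^2\bigl(L(w+lx)-L(w)\bigr)=\sum_M\tau\bigl[\chi(y)-\chi(y+\langle z,x\rangle)\bigr]+o(1).$$

On the boundary $\|x\|=\delta$, we have $\langle x,v\rangle=o(1)$. For a fine enough partition and large $n$, the right side is at least $\frac\lambda2\min\Psi>0$ there. The minimum over the cap is then attained in its interior and is strictly below all boundary values.

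For the empty configuration, all gaps exceed $l$ and the loss is constant on the cap. In either case, distinct $w\in V$ give $l$-separated local minimizers.

(Step 3: First moment) Regard $M$ as an ordered list of $2k$ distinct indices, with its pairs assigned to the sets $S_j$ in a fixed pattern. Let $E_{w,M}$ be the corresponding event. On $E_w$, the matched pairs are exactly those with marks in $W_n$, oriented by $\tau>0$. Hence

$$\sum_M\mathbf 1_{E_{w,M}}=\mathbf 1_{E_w}\prod_jk_j!\,.$$

Define

$$\pi_w:=\prod_jP(Y_{12}(w)\in S_j)^{k_j},\qquad\mu_w:=\tbinom n2P(Y_{12}(w)\in W_n).$$

Condition 1 has probability $\pi_w$, and each pair contributes a factor of at least $cl$. By the forest bound, the conditional probability that two matched indices violate condition 3 is $O(k^2l\log^2n)=o(1)$. Given the matched observations, apply Lemma 5 to the others. This gives $P(E_{w,M})\ge(1-o(1))\pi_we^{-\mu_w}$, and so

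$$P(E_w)\ge(1-o(1))\,\frac{n^{2k}\pi_we^{-\mu_w}}{\prod_jk_j!}.\tag{10}$$

By Lemma 4, Stirling's formula and Jensen's inequality,

$$-\frac{\log P(E_w)}\lambda\le\frac{\Lambda(W)}2+\sum_j\alpha_j\Bigl(\log\frac{\alpha_j}{\Lambda(S_j)}-1\Bigr)+o(1)\le H+o(1).$$

Thus $X:=\sum_{w\in V}\mathbf 1_{E_w}$ satisfies

$$\mathbb EX\ge n^{(2-\zeta)(d-1)-\beta H-o(1)}.\tag{11}$$

(Step 4: Second moment) Let $w\ne w'$ belong to $V$. The projection of $f_1-f_2$ onto their span has bounded density. Hence

$$P\bigl(|y_{12}(w)|\le q,\ |y_{12}(w')|\le q\bigr)\le\frac{Cq^2l^2}{\|w-w'\|}\le Cq^2l^2n^{2-\zeta}.\tag{12}$$

In particular, both marks of a given pair lie in $W_n$ with probability $o(n^{-2})$. Fix lists $M$ and $M'$. By Lemma 5, the observations outside both lists satisfy condition 2 at both directions with probability $e^{-\mu_w-\mu_{w'}+o(1)}$. They are independent of the listed observations.

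It remains to bound the probability of condition 1 for both lists. If the lists are disjoint, it equals $\pi_w\pi_{w'}$. Suppose that they share $m\ge1$ indices. Their union is a multigraph of paths and even cycles, in which at most $2m$ edges are not isolated. The components are independent and obey the following bounds.

- A path with $q$ edges has probability at most $(Cl)^q$.
- A cycle with two edges has probability at most $(Cl)^2n^{2-\zeta}$, by (12).
- A cycle with $q\ge4$ edges has probability at most $(Cl)^{q-1}\le(Cl)^qn^2$.

Every vertex of a cycle is shared. The probability in question is therefore at most $\pi_w\pi_{w'}(Cn^{1-\zeta/2})^m$.

For a given $M$, at most $(2k)^{2m}n^{2k-m}$ lists $M'$ share exactly $m$ indices with it. Summing over both lists and using (10) gives

$$\frac{P(E_w\cap E_{w'})}{P(E_w)P(E_{w'})}\le(1+o(1))\sum_{m\ge0}\bigl(Ck^2n^{-\zeta/2}\bigr)^m=1+o(1).$$

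Hence $\operatorname{Var}X\le\mathbb EX+o((\mathbb EX)^2)$, and $X/\mathbb EX\to1$ in probability whenever the exponent in (11) is positive. That exponent is at least $\Xi(v)-(d-1+\beta)\zeta-o(1)$. Since $\zeta$ is arbitrary, Step 2 completes the proof. □

**Proof of Corollary 1**

*Proof.* Sufficiency follows from Theorem 1(a). For necessity, pass to a subsequence along which $\lambda/\log n\to\beta<\infty$.

Suppose that $\beta>0$. For $z\in v^\perp$ we have $|\langle v^*,z\rangle|\le\|z\|\sin\theta$, so Proposition 1 gives $I(v)\le C\sin^2\theta$. Some $v\ne\pm v^*$ therefore has $\Xi(v)>0$, and Theorem 2(b) gives local minimizers near it.

Suppose that $\beta=0$. Fix $v\ne\pm v^*$ and let $l'=\beta'\log n/n^2$, where $0<\beta'<2(d-1)/\int p_v^2$. Apply the preceding proof to $l'$ with the empty configuration. With probability tending to one, there is a direction near $v$ at which all score gaps exceed $l'$. Since $l'\ge l$ for large $n$, the loss with regularization $l$ is locally constant there. That direction is a local minimizer. □
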